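\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper, total={6in, 8in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\vect}{vec}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{A Short Proof of Stationarity and Ergodicity\\ for Multivariate PoARX Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Halliday and Boshnakov that a
multivariate Poisson autoregression with exogenous covariates (PoARX) has a stationary,
ergodic and weakly dependent solution, with moments of the same order as the covariates.
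We read the model as one equation for its value at time zero and apply Banach's fixed
point theorem. The moments and the weak dependence then follow from the same sequence of
iterates. The proof covers all dimensions, lag orders and real moment orders, holds for
every copula, and gives a geometric rate of dependence. It uses no earlier stability
theorem for time series.
\end{abstract}

\section{Introduction}

Time series of counts are often modelled by a Poisson distribution whose intensity
depends linearly on earlier counts and intensities \citep{Ferland2006, Fokianos2009}.
\citet{Agosto2016} added exogenous covariates to this model and studied it with the weak
dependence theory of \citet{DW2008}. \citet{HB2018} joined several such series by a
copula to obtain the multivariate PoARX model. Their Theorem~2, on which their
estimation theory rests, states that the model has a stationary, ergodic and weakly
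dependent solution with a finite moment of order $s$. They argue from the univariate
theorem by induction on the dimension. That passage is delicate, because stationarity
and ergodicity of the coordinates do not in general carry over to the vector.

Later work offers more direct routes. \citet{AF2021} use stochastic ordering for
univariate models with covariates. \citet{DLN2022} find the stationary distribution of a
first-order model by applying Banach's theorem to probability laws. Closest to the
present problem are three papers of Debaly and Truquet, on multivariate count
autoregressions and their moments \citep{DT2019}, on covariates and dependence
coefficients \citep{DT2021}, and on copula models \citep{DT2023}. For general lag orders
they stack the lags into a state vector, use a companion matrix to show that a long
enough composition of random maps contracts, and apply a convergence theorem for
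backward iterations of the type of \citet{WuShao2004}. Higher moments then come from a
drift condition, and dependence bounds from a further coupling.

Our aim is to prove Theorem~2 of \citet{HB2018} without these steps. If the unknown is a
stationary process from the outset, then all its lags have the same norm. The model
equations therefore contract in a single step, whatever the lag orders, and the
covariates can be included in the same contraction. Each iterate depends on finitely
many innovations, which gives weak dependence. The iterates are bounded in $L^s$, which
gives the moments. All coordinates are functions of one i.i.d.\ sequence, so joint
stationarity and ergodicity need no induction.

The ingredients have earlier sources. Picard iteration on stationary processes was used
for Hawkes processes by \citet{BM1996}; see \citet{KT2026} for related results in
discrete time. The quantile coupling of Poisson variables appears in \citet{Neumann2011}
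and \citet{DavisLiu2016}, and is combined with a copula in \citet{DT2023}. Contracting
in $L^1$ and recovering higher moments by Fatou's lemma follows \citet{DT2019}. Our
contribution is to obtain the whole theorem from one contraction and one elementary
lemma.

Section~\ref{S:Model} describes the model, proves the lemma and states the theorem.
Section~\ref{S:Conclusion} summarises the argument, and Appendix~\ref{A:Proof} contains
the proof of the theorem.

\section{The multivariate PoARX model}
\label{S:Model}

Throughout, $|\cdot|$ is any fixed norm on the finite-dimensional space in question (the
absolute value on $\mathbb{R}$), and $\norm{Z}_s = (\E|Z|^s)^{1/s}$. We write
$F(\cdot\,;\mu)$ for the Poisson($\mu$) distribution function.

\subsection{The model equations}

Let $Y_t = (Y_t^1,\dots,Y_t^K)$, $t\in\mathbb{Z}$, be vectors of counts. Component $j$
has an intensity $\lambda_t^j$ and a vector of covariates $x_t^j$. The covariates lie in
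a closed set $\cX\subseteq\mathbb{R}^r$ containing $0$, such as $\mathbb{R}^r$ or
$[0,\infty)^r$. Let $C$ be a copula, that is, the distribution function of a $K$-vector
with uniform margins on $(0,1)$. \citet{HB2018} take Frank's copula or the independence
copula. With $\cF_t = \sigma(Y_u,\lambda_u,x_u : u\le t)$, the model is
\begin{subequations}
\label{E:model}
\begin{gather}
\Pr(Y_t^1\le y^1,\dots,Y_t^K\le y^K \mid \cF_{t-1})
  = C\bigl(F(y^1;\lambda_t^1),\dots,F(y^K;\lambda_t^K)\bigr), \label{E:law}\\
\lambda_t^j = \omega^j + \sum_{l=1}^p \alpha_l^j Y_{t-l}^j
  + \sum_{l=1}^q \beta_l^j \lambda_{t-l}^j + \eta^j\cdot x_{t-1}^j, \label{E:intensity}\\
x_t^j = g^j(x_{t-1}^j;\epsilon_t^j), \label{E:covariate}
\end{gather}
\end{subequations}
for $j=1,\dots,K$. All coefficients are non-negative, and each $g^j$ is measurable with
values in $\cX$.

To avoid a sign condition on the covariates, we read Poisson($\mu$) as the point mass at
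zero when $\mu\le0$. If $\omega^j+\eta^j\cdot g^j\ge0$, and in particular if the
covariates are non-negative, the intensities that we construct are non-negative.

\subsection{Copulas and Poisson quantiles}

For $u\in(0,1)$ let $Q(\mu,u)$ be the smallest integer $k\ge0$ with $F(k;\mu)\ge u$.
Then
\begin{equation}
\label{E:quantile}
Q(\mu,u)\le k \iff u\le F(k;\mu).
\end{equation}
Hence $Q$ is measurable, and $Q(\mu,U)$ is Poisson($\mu$) when $U$ is uniform on
$(0,1)$. We shall generate the counts by applying $Q$ to the coordinates of a vector
drawn from $C$. Since $\partial F(k;\mu)/\partial\mu = -e^{-\mu}\mu^k/k!$ for $\mu>0$,
the function $Q$ is non-decreasing in $\mu$.

\begin{lemma}
\label{L:Poisson}
Let $\Lambda,\Lambda'$ be integrable random variables, and let $U$ be uniform on $(0,1)$
and independent of $(\Lambda,\Lambda')$. Then, for every real $s\ge1$,
\begin{enumerate}
\item[(a)] $\norm{Q(\Lambda,U)-Q(\Lambda',U)}_1 \le \norm{\Lambda-\Lambda'}_1$,
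\item[(b)] $\norm{Q(\Lambda,U)}_s \le \norm{\Lambda}_s + s-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By conditioning on $(\Lambda,\Lambda')$, and Minkowski's inequality for (b), it suffices
to treat constants $\mu,\mu'$. Passing to positive parts, we may assume $\mu,\mu'\ge0$.

(a) If $\mu\ge\mu'$, then $Q(\mu,U)-Q(\mu',U)$ is non-negative and has mean $\mu-\mu'$.

(b) Let $N$ be Poisson($\mu$) and $m=\norm{N}_s<\infty$. Then
\[
(m+1)^s - s(m+1)^{s-1} \;\le\; m^s \;=\; \mu\E\bigl[(N+1)^{s-1}\bigr]
  \;\le\; \mu(m+1)^{s-1}.
\]
The first step is the convexity of $z\mapsto z^s$, the second follows from
$k\Pr(N=k)=\mu\Pr(N=k-1)$, and the third from the inequalities of Jensen and Minkowski.
Dividing by $(m+1)^{s-1}$ gives $m\le\mu+s-1$.
\end{proof}

Part (a) is the known coupling mentioned in the introduction. Bounds like (b) are also
known: \citet{Ahle2022} obtains $\norm{N}_s\le\mu+s/2$ from the moment generating
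function. What matters here is that the coefficient of $\mu$ is exactly one.

\subsection{Properties of the model}

We use the three assumptions of \citet{HB2018}.

\paragraph{Assumption 1 (Markov)}
The vectors $\epsilon_t=(\epsilon_t^1,\dots,\epsilon_t^K)$ are i.i.d.\ over time. Their
components may depend on one another.

\paragraph{Assumption 2 (Exogenous Stability)}
There are $s\ge1$ and $\kappa\in[0,1)$ such that, for every $j$ and all $z,z'\in\cX$,
\[
\E|g^j(z;\epsilon_0^j)-g^j(z';\epsilon_0^j)|^s\le\kappa|z-z'|^s,
\qquad \E|g^j(0;\epsilon_0^j)|^s<\infty.
\]

\paragraph{Assumption 3 (PoARX Stability)}
For every $j$, $\sum_{l=1}^p\alpha_l^j+\sum_{l=1}^q\beta_l^j<1$.

\bigskip
Weak dependence is meant in the sense of \citet[Section~2.2]{DW2008}.

\begin{definition}[$\tau$-weak dependence]
Let $\{X_t\}$ be stationary and integrable, and let $\cM=\sigma(X_t:t\le0)$. Put
\[
\tau(h)=\sup_{k\ge1}\ \sup_{h\le t_1<\dots<t_k}\ \frac1k\,
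  \E\sup_f\bigl|\E(f(V)\mid\cM)-\E f(V)\bigr|,
\qquad V=(X_{t_1},\dots,X_{t_k}).
\]
Here $f$ ranges over the functions that are $1$-Lipschitz for the norm
$|v|=|v_1|+\dots+|v_k|$, and conditional expectations are taken with a regular
conditional distribution. The process is $\tau$-weakly dependent if $\tau(h)\to0$ as
$h\to\infty$.
\end{definition}

\begin{theorem}
\label{T:main}
Let Assumptions 1--3 hold and let $C$ be any copula. Then Equations~\eqref{E:model} have
a solution $X_t^*=\vect(Y_t^*,\lambda_t^*,x_{t-1}^*)$, $t\in\mathbb{Z}$, which is
strictly stationary, ergodic and $\tau$-weakly dependent, and which satisfies
$\E|X_t^*|^s<\infty$ for the $s$ of Assumption~2. Moreover, $\tau(h)=O(\delta^h)$ for
some $\delta\in(0,1)$.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{A:Proof}.
\end{proof}

This contains Theorem~2 of \citet{HB2018}. Three variants that appear in their paper are
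covered as well.

First, their proof expresses weak dependence as
$\Pr(Y_t^*\in A\mid\cF_{t-h})\to\Pr(Y_t^*\in A)$ as $h\to\infty$. On the integer lattice,
the indicator of a non-empty set $A$ of lattice points agrees with the Lipschitz
function $\max\{0,1-\operatorname{dist}_{\ell^1}(\cdot,A)\}$. Also,
$\cF_{t-h}\subseteq\sigma(X_u^*:u\le t-h+1)$. The difference of the two probabilities is
therefore $O(\tau(h-1))$ in $L^1$. This is summable, so the convergence also holds
almost surely.

Second, they also write the counts as $Y_t^j=N_t^j(\lambda_t^j)$, where the $N_t^j$ are
unit-rate Poisson processes, which they include in Assumption~1. Lemma~\ref{L:Poisson}
uses only that $Q(\mu,U)$ is Poisson($\mu$) and non-decreasing in $\mu$. So if the pairs
$(\epsilon_t,N_t)$ are i.i.d., our proof gives the same conclusions for that recursion,
with $N_t^j(\max\{\mu,0\})$ in place of $Q(\mu,U_t^j)$.

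Third, the covariates may have $m$ lags, with the first bound in Assumption~2 replaced
by $\sum_{i=1}^m\kappa_i|z_i-z_i'|^s$, where $\kappa_i\ge0$ and $\sum_i\kappa_i=\kappa$.
The proof is unchanged, except that $\hat x=g(x_{-1},\dots,x_{-m};\epsilon_0)$ and
$L=\max\{p,q,m\}$.

\section{Conclusion}
\label{S:Conclusion}

We proved the stability theorem for multivariate PoARX models by solving a single fixed
point equation. Beyond elementary integration theory, the proof uses two standard facts:
Banach's theorem and the ergodicity of the shift of an i.i.d.\ sequence. The lag
coefficients enter the contraction only through their sum, and the copula only through
the distribution of the innovations. We have not revisited the asymptotic theory of the
estimators in \citet{HB2018}, for which Theorem~\ref{T:main} supplies the stationary and
ergodic solution.

\section{References}

\renewcommand{\bibsection}{}
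\appendix

\section{Proof of Theorem \ref{T:main}}
\label{A:Proof}

\begin{proof}
Let $\xi_t=(\epsilon_t,U_t)$, $t\in\mathbb{Z}$, be i.i.d., where
$U_t=(U_t^1,\dots,U_t^K)$ has distribution function $C$. We may take $U_t$ independent
of $\epsilon_t$, but do not need to. Realise the $\xi_t$ as the coordinates of a product
space, let $S$ be the shift, so that $\xi_t\circ S=\xi_{t+1}$, and put
$\cH_t=\sigma(\xi_u:u\le t)$. For any random vector $Z$ on this space write
$Z_t=Z\circ S^t$. Since $S$ is measure-preserving and ergodic, $\{Z_t\}$ is strictly
stationary and ergodic. In particular, all the $Z_t$ have the same norms.

\medskip\noindent\emph{The contraction.}
Fix $j$ and drop it from the notation. Let $B$ be the set of pairs $(\lambda,x)$ in
which $\lambda\in L^1$ is real and $\cH_{-1}$-measurable, and $x\in L^s$ is $\cX$-valued
and $\cH_0$-measurable. For such a pair put $Y=Q(\lambda,U_0)$, and define
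$T(\lambda,x)=(\hat\lambda,\hat x)$ by
\[
\hat\lambda=\omega+\sum_{l=1}^p\alpha_lY_{-l}+\sum_{l=1}^q\beta_l\lambda_{-l}
  +\eta\cdot x_{-1},
\qquad
\hat x=g(x_{-1};\epsilon_0).
\]
Then $\hat\lambda$ is $\cH_{-1}$-measurable and $\hat x$ is $\cH_0$-measurable.

Let $a=\sum_l\alpha_l+\sum_l\beta_l<1$ and $b=\kappa^{1/s}<1$, and choose $c>0$ with
$|\eta\cdot z|\le c|z|$ for all $z$. Since $\xi_0$ is independent of $\cH_{-1}$ and
shifts preserve norms, Lemma~\ref{L:Poisson}(a) and Assumption~2 give, for any two pairs
in $B$,
\begin{equation}
\label{E:contraction}
\norm{\hat\lambda-\hat\lambda'}_1\le a\norm{\lambda-\lambda'}_1+c\norm{x-x'}_s,
\qquad
\norm{\hat x-\hat x'}_s\le b\norm{x-x'}_s.
\end{equation}
As $T(0,0)=(\omega,g(0;\epsilon_0))$ lies in $B$, this shows that $T$ maps $B$ into $B$.
Choose $\gamma$ with $\max\{a,b\}<\gamma<1$ and put $w=c/(\gamma-b)$, so that
$c+wb=\gamma w$. By \eqref{E:contraction}, $T$ is a contraction with constant $\gamma$
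for the complete metric
\[
\norm{\lambda-\lambda'}_1+w\norm{x-x'}_s
\]
on $B$. By Banach's theorem, $T$ has a fixed point $(\lambda^*,x^*)$, and the iterates
$(\lambda^{(n)},x^{(n)})=T^n(0,0)$ satisfy
\begin{equation}
\label{E:rate}
\norm{\lambda^{(n)}-\lambda^*}_1+\norm{x^{(n)}-x^*}_s=O(\gamma^n).
\end{equation}
Put $Y^*=Q(\lambda^*,U_0)$ and $Y^{(n)}=Q(\lambda^{(n)},U_0)$. We do this for every $j$,
with a common $\gamma$, and collect all $K$ components in
\[
X^*=\vect(Y^*,\lambda^*,x^*_{-1}),\qquad
X^{(n)}=\vect(Y^{(n)},\lambda^{(n)},x^{(n)}_{-1}).
\]

\medskip\noindent\emph{The solution.}
The process $X_t^*=X^*\circ S^t$ is stationary and ergodic. Composing the fixed point
equations with $S^t$ gives \eqref{E:intensity} and \eqref{E:covariate}. The vector
$\lambda_t^*$ is $\cH_{t-1}$-measurable and $U_t$ is independent of $\cH_{t-1}$, so by
\eqref{E:quantile},
\begin{align*}
\Pr(Y_t^{*j}\le y^j\text{ for all }j\mid\cH_{t-1})
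 &=\Pr\bigl(U_t^j\le F(y^j;\lambda_t^{*j})\text{ for all }j\mid\cH_{t-1}\bigr)\\
 &=C\bigl(F(y^1;\lambda_t^{*1}),\dots,F(y^K;\lambda_t^{*K})\bigr).
\end{align*}
The last expression is $\cF_{t-1}$-measurable by \eqref{E:intensity}, and
$\cF_{t-1}\subseteq\cH_{t-1}$. This proves \eqref{E:law}. If $\omega+\eta\cdot g\ge0$,
then every $\lambda^{(n)}$ is non-negative by induction, and hence so is $\lambda^*$.

\medskip\noindent\emph{Moments.}
Fix $j$ again. By Minkowski's inequality and Lemma~\ref{L:Poisson}(b),
\[
\norm{\lambda^{(n+1)}}_s\le a\norm{\lambda^{(n)}}_s+R,
\qquad R=\omega+s-1+c\sup_n\norm{x^{(n)}}_s,
\]
and $R$ is finite by \eqref{E:rate}. Since $\lambda^{(0)}=0$, we get
$\norm{\lambda^{(n)}}_s\le R/(1-a)$ for all $n$. The errors in \eqref{E:rate} are
summable, so $\lambda^{(n)}\to\lambda^*$ almost surely, and Fatou's lemma gives
$\lambda^*\in L^s$. Then $Y^*\in L^s$ by Lemma~\ref{L:Poisson}(b), while $x^*\in L^s$ by
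construction. Hence $\E|X_t^*|^s<\infty$.

\medskip\noindent\emph{Weak dependence.}
Each application of $T$ looks back at most $L=\max\{p,q,1\}$ steps. By induction,
$\lambda^{(n)}$, $x^{(n)}$ and $Y^{(n)}$ are functions of $\xi_{-nL},\dots,\xi_0$. Thus
$X_t^{(n)}$ is a function of $\xi_{t-nL-1},\dots,\xi_t$.

Given $2\le h\le t_1<\dots<t_k$, take $n=\lfloor(h-2)/L\rfloor$ and put
\[
V=(X^*_{t_1},\dots,X^*_{t_k}),\qquad V'=(X^{(n)}_{t_1},\dots,X^{(n)}_{t_k}).
\]
Then $V'$ is a function of $\xi_1,\xi_2,\dots$, so it is independent of
$\cM\subseteq\cH_0$. Therefore $\E(f(V')\mid\cM)=\E f(V')$, and almost surely, for all
$1$-Lipschitz $f$,
\[
\bigl|\E(f(V)\mid\cM)-\E f(V)\bigr|\le\E\bigl(|V-V'|\bigm|\cM\bigr)+\E|V-V'|.
\]
The right-hand side does not involve $f$ and has expectation $2k\norm{X^*-X^{(n)}}_1$.
By \eqref{E:rate} and Lemma~\ref{L:Poisson}(a),
\[
\tau(h)\le2\norm{X^*-X^{(n)}}_1=O(\gamma^n)=O(\gamma^{h/L}).
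\qedhere
\]
\end{proof}

\end{document}
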